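# Finite Frames from Small Tables: A Converse for Local Computation over Idempotent Semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiring-valued tables over finite frames form valuation algebras, and so permit local computation. We prove a converse for semirings with idempotent addition. We consider valuation algebras whose elements are tables with arbitrary index sets, whose operations are linear, and which solve a given problem correctly when equality links are inserted as factors. Every problem has such an algebra that spends $m!$ entries on the ways of linking $m$ variables to $m$ others. Suppose that a Boolean or max-plus problem is multiplicative over disjoint unions, and that one entry can be saved for one $m\ge 2$. We show that it is then a projection problem of a semiring-induced algebra with fewer than $m$ values per variable. Moreover, ordinary tables over the smallest possible frame have the optimal exponential growth rate. The first result extends to all separative idempotent semirings, if the tables may take values in a larger semiring. Without multiplicativity, over any totally ordered semiring, we obtain a finite frame together with a counting objective, provided that closed chains of links never improve the result. Finally, we show that exponentially bounded connection rank does not suffice for a finite frame.

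## 1 Introduction

Local computation solves inference problems by passing messages in a join tree. It needs only the axioms of a valuation algebra (Shenoy & Shafer, 1990; Kohlas, 2003). These axioms do not say that variables have values, or that messages are indexed by configurations. Yet most algebras in use are of one kind: each variable has a finite frame, and a valuation assigns a semiring element to each configuration (Bistarelli et al., 1997; Aji & McEliece, 2000). Kohlas and Wilson (2008) study these algebras and observe that they cover nearly all standard examples. They also show that, once frames and pointwise operations are given, the axioms essentially force the semiring laws. This leaves a more basic question: why should there be frames at all?

Other kinds of tables do exist. Dynamic programs for connectivity problems index their messages by matchings or partitions of a separator, which takes $k^{\Theta(k)}$ entries for $k$ variables. One might expect further kinds, and problems whose best tables have size $2.5^k$ or $2^{k\log\log k}$.

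In this paper we settle this question for a general linear model of constraint solving and optimization. A message may be a table with any index set. Combination must be bilinear, while projection and the reading of the final answer must be linear. The algebra must also accept *links*, that is, factors which copy one variable to another. We write $t(m)$ for the number of entries used by the $m!$ ways of linking $m$ variables to $m$ others. This is at most the table size for $2m$ variables, and $t(m)=m!$ can always be achieved. All semirings have idempotent addition. Our results are as follows.

1. Let a Boolean or max-plus problem be multiplicative over disjoint unions. If $t(m)<m!$ for a single $m\ge2$, then the problem is given by semiring-valued tables on a frame of size $m-1$. If the smallest possible frame has size $n\ge2$, then the best growth rate of $t(m)$ is $n^{2m}$. The first statement holds for every separative semiring, with tables over an extension (Theorem 2).
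2. Drop multiplicativity, and assume that closed chains of links never improve the result. Over any totally ordered semiring the same statements hold, with the product of weights replaced by a function of the numbers of local configurations. For algebras that are symmetric under renaming, the first statement holds over every idempotent semiring (Theorem 1).
3. For variables shared by many factors, we obtain a characterization of crisp and weighted constraint problems over finite frames (Theorem 3). We also obtain a normal form for Boolean and max-plus algebras with renaming, links and small tables (Theorem 4).
4. Some multiplicative Boolean problems have connection matrices of rank $2^{O(k)}$ but no finite frame (Theorem 5).

The closest earlier results concern fields. Freedman et al. (2007) characterize weighted homomorphism counts, and Schrijver (2015) characterizes edge-colouring models by rank growth. Whistler (2026), using Deligne (2002), shows that exponentially bounded complex rank characterizes mixed partition functions, and that the growth base is the least number of colours. We take from this work the idea of comparing $m!$ permutations with a smaller space of messages. Its proofs rely on subtraction, and Theorem 5 shows that the corresponding rank criterion fails in our setting.

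Over semirings, Labai and Makowsky (2014) show that finite tropical row rank yields algorithms, and they ask for the most suitable finiteness condition in general. Gustafson et al. (2023) relate automata to Boolean models of paths and cycles. Pilipczuk (2011) shows that local conditions combined with counting suffice for single-exponential dynamic programming. Theorem 1 is a converse to results of that kind.

Superexponential lower bounds are known for particular connectivity problems in communication complexity (Raz & Spieker, 1995; Zhang, 2026) and for tropical circuits (Kluk & Nederlof, 2025). Those models are more liberal than ours, and we do not improve their bounds. Our results concern table sizes in uniform linear schemes, not the running time of arbitrary algorithms.

Section 2 introduces the semirings and Section 3 the computational model. In Section 4 we show that small tables allow an instance to be rewired without loss. Section 5 turns this into frames and weights. Section 6 treats shared variables, and Section 7 connection rank.

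## 2 Semirings

Throughout, a semiring $A$ is commutative, has elements $0\ne1$, and satisfies $a+a=a$. This includes all c-semirings. We write $a\le b$ if $a+b=b$. Both operations are monotone in this order, and a sum is the supremum of its terms. An *ordered semifield* is a totally ordered semiring whose non-zero elements form a multiplicative group. It is *divisible* if this group is divisible.

**Example 1** *Totally ordered semirings.* The Boolean semiring $\mathbb B=\{0,1\}$ and $\mathbb M=\langle\mathbb R_{\ge0},\max,\times\rangle$ are divisible ordered semifields. Taking logarithms identifies $\mathbb M$ with the real max-plus semiring, or with the min-plus semiring. The bottleneck algebra and all t-norm semirings are also totally ordered.

Following Kohlas and Wilson (2008), we call $A$ *separative* if its multiplicative semigroup embeds in a commutative semigroup that is a disjoint union of groups, in such a way that the unit of the group containing $a+b$ acts as the identity on $a$. In the larger semigroup, $a$ is then a multiple of $a+b$ and of each power $a^k$ with $k\geq 1$. Also, elements with equal squares lie in the same group. Hence:

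- (S1) $(a+b)x=(a+b)y$ implies $ax=ay$.
- (S2) $a^kx=a^ky$ implies $ax=ay$.
- (S3) $x^2=xy=y^2$ implies $x=y$.

**Example 2** *Separative semirings.* Bounded distributive lattices are separative, which covers fuzzy and set-based constraints. So are semirings in which non-zero factors cancel, such as the tropical semiring on the non-negative integers. Products of separative semirings are separative.

The next lemma reduces separative semirings to ordered semifields. It is related to the theory of prime congruences of Joó and Mincheva (2018).

**Lemma 1** *A separative semiring embeds in a product of divisible ordered semifields.*

*Proof.* Let $x\ne y$. It suffices to find a homomorphism to such a semifield that separates them. The set $I=\{p:px=py\}$ is an ideal and does not contain $1$. Choose a maximal multiplicatively closed set $S$ that contains $1$ and misses $I$. Define a congruence by
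$$a\sim b\quad\text{if}\quad sa+p=sb+p\ \text{ for some }s\in S,\ p\in I.$$

Suppose that $x\sim y$, with witnesses $s,p$. Put $x'=sx$ and $y'=sy$. Then
$$(x'+p)x'=(y'+p)x'=x'y'+py'=(x'+p)y'.$$
By (S1), $x'^2=x'y'$, and symmetrically $y'^2=x'y'$. By (S3), $x'=y'$. Thus $s\in I$, a contradiction.

Elements of $S$ cancel in the quotient. If $a\notin S$, maximality gives $sa^k\in I$ for some $s\in S$ and $k\ge1$. By (S2), $sa\in I$, so $a\sim0$. The quotient therefore embeds in its semifield of fractions, whose non-zero elements form an abelian lattice-ordered group. Every such group embeds, as a lattice-ordered group, in a product of totally ordered groups (Birkhoff, 1967, Chapter XIII). Each factor embeds in its divisible hull, and we adjoin a zero. □

## 3 Networks and Tabular Valuation Algebras

### 3.1 Networks and Their Models

We first use the normal form in which each variable has exactly two occurrences (Forney, 2001). A *signature* is a set of node types, each with a finite list of input ports and a finite list of output ports. A *network* is a finite set of typed nodes, together with a bijection from their output ports to their input ports. The matched pairs are its *wires*.

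A *problem* is an isomorphism-invariant map $f$ from networks to $A$. It is *multiplicative* if $f(\emptyset)=1$ and $f(G\sqcup H)=f(G)f(H)$.

A problem comes with no frame. To describe what it means to have one, let $[n]=\{1,\dots,n\}$. A *labelled type* is a type with an element of $[n]$ at each port, and $C_n$ is the set of labelled types. A *configuration* $\chi$ of $G$ assigns an element of $[n]$ to each wire. Its *census* $u(G,\chi)$ is the vector that counts the nodes of each labelled type.

**Definition 1** A *counting model* of size $n$ for $f$ is an $A$-valued function $c$ on censuses such that, for every network $G$,
$$f(G)=\sum_{\chi}c\big(u(G,\chi)\big).$$
It is a *semiring model* if $c(u)=w^u=\prod_{a\in C_n}w(a)^{u(a)}$ for some $w:C_n\to A$.

Thus a semiring model gives each type a table on the frame $[n]$, and $f(G)$ is the projection of the combined tables to the empty domain. A problem with a semiring model is multiplicative.

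**Example 3** *Matchings.* Maximum matching has a max-plus semiring model of size 2, where a value says whether a wire is chosen. Suppose that output ports are marked red or blue. The existence of a perfect matching with equally many red and blue wires has a Boolean counting model of size 2, but is not multiplicative.

For a permutation $\beta$ of the wires, let $G^\beta$ be the network in which the output port of each wire $\omega$ is joined to the input port of $\beta(\omega)$. Matching up nodes of equal labelled type gives the following fact.

(3.1) *Up to isomorphism, the networks having a configuration with census $u(G,\chi)$ are exactly the $G^\beta$ with $\chi\beta=\chi$.*

### 3.2 Tabular Algebras

In a valuation algebra, each valuation $\phi$ has a finite set $d(\phi)$ of variables as its domain. Combination $\otimes$ is commutative and associative, and takes the union of the domains. For $s\subseteq d(\phi)$, the projection $\phi^{\downarrow s}$ has domain $s$. Projection is transitive, satisfies $\phi^{\downarrow d(\phi)}=\phi$, and obeys the combination axiom
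$$(\phi\otimes\psi)^{\downarrow s}=\phi\otimes\psi^{\downarrow s\cap d(\psi)}\qquad\text{for }d(\phi)\subseteq s\subseteq d(\phi)\cup d(\psi).$$
We write $\Phi_s$ for the set of valuations with domain $s$, and $\phi^{-X}$ for the elimination of $X$.

**Definition 2** A *tabular algebra* over $A$ is a valuation algebra on an infinite set of variables in which each $\Phi_s$ consists of the finitely supported maps from some index set $I_s$ to $A$, combination is $A$-bilinear, and projection is $A$-linear.

Nothing is assumed about the meaning of the indices. To apply such an algebra to networks, we choose:

- a valuation $\tau(X_1,\dots,X_k)$ on these variables, for each type $\tau$ and each assignment of distinct variables to its ports;
- a *link* $\delta(X,Y)$ with domain $\{X,Y\}$, for each ordered pair of distinct variables;
- a linear map $\lambda:\Phi_\emptyset\to A$.

A *presentation* of a non-empty network gives distinct variables to all ports and replaces each node by its valuation. It replaces each wire by a chain $\delta(X_0,X_1),\dots,\delta(X_{l-1},X_l)$, with $l\ge1$, which runs from the variable of the output port through new variables to that of the input port. The *value* of the presentation is $\lambda(\phi^{\downarrow\emptyset})$, where $\phi$ is the combination of all these factors.

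We shall also meet networks accompanied by *circles*, which are closed wires that touch no node. A circle is presented by a closed chain of at least two links on new variables.

**Definition 3** The algebra *computes* $f$ if every presentation of every non-empty network $G$ has value $f(G)$. It is *circle-safe* if, in addition, every presentation of $G$ together with circles has value at most $f(G)$.

For distinct variables $X_1,\dots,X_m,Y_1,\dots,Y_m$ and $\sigma\in S_m$, define the *bundle*
$$L(\sigma)=\bigotimes_{i=1}^m\delta(X_i,Y_{\sigma(i)}).$$
Count the indices at which at least one of these $m!$ tables is non-zero. Let $t(m)$ be the supremum of this number over all choices of the variables. A lower bound on $t(m)$ is in particular a lower bound on the size of the index sets for $2m$ variables.

We call the algebra *symmetric* if renaming the variables $Y_i$ permutes the entries of the bundles. Precisely, for each choice of the $2m$ variables, $S_m$ acts on the index set so that $L(\rho\sigma)(\rho q)=L(\sigma)(q)$. Symmetry is assumed only where stated.

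### 3.3 Examples of Tabular Algebras

**Example 4** *Semiring-induced algebras.* A problem with a semiring model of size $n$ is computed by the algebra induced by $A$ on the frame $[n]$, with identity matrices as links. A circle contributes the factor $1+\dots+1=1$.

For a counting model, use instead the algebra induced by the polynomial semiring $A[z_a:a\in C_n]$. Give the labelled type $a$ the weight $z_a$, and put $\lambda(z^u)=c(u)$. This algebra is tabular over $A$, with pairs of a configuration and a monomial as indices. If the signature is finite, the table of a part with $N$ nodes and $k$ remaining variables has at most $n^k(N+1)^{|C_n|}$ non-zero entries.

Both algebras are symmetric and circle-safe, and have $t(m)\le n^{2m}$.

**Example 5** *The formal algebra.* Let $I_s$ consist of the finite multisets of formal factors, up to renaming of the variables outside $s$. Combination takes the union, keeping eliminated variables distinct. Projection regards a multiset as an index for a smaller domain. Extend both operations linearly. Let $\lambda$ send a presentation of $G$, with or without circles, to $f(G)$, and every other index to $0$.

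This algebra computes any given problem $f$. It is symmetric and circle-safe, and has $t(m)=m!$. So the threshold $m!$ in the theorems below cannot be raised.

## 4 Rewiring

In this section we show that an algebra with small tables must confuse some permutations of the links in a bundle. By placing many bundles in series, we turn this into a large group of rewirings that cannot decrease the value.

### 4.1 Mixing Bundles

Let $m,r\ge2$. We call the algebra *$(m,r)$-mixing* if, for any $2m$ variables as above, we can reorder the $Y_i$ and choose a map $\kappa:[m]\to[r]$ with the following property.

(4.1) *For each index $q$ with $L(\mathrm{id})(q)\ne0$ there is a $\sigma\in S_m$ with $\kappa\sigma\ne\kappa$ and $L(\sigma)(q)\ge L(\mathrm{id})(q)$.*

For $m=rb$, with $b$ a positive integer, put
$$\theta_r(m)=\frac{1}{m\,(re^r)^r}\left(\frac{m!}{(b!)^r}\right)^2.$$
By Stirling's formula, $\theta_r(m)\ge\varepsilon_r\,r^{2m}/m^r$ for a constant $\varepsilon_r>0$.

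**Lemma 2**

1. *If $t(m)<m!$, and $A$ is totally ordered or the algebra is symmetric, then the algebra is $(m,m)$-mixing.*
2. *If $A$ is totally ordered, $r$ divides $m$, and $t(m)<\theta_r(m)$, then the algebra is $(m,r)$-mixing.*

*Proof.* Let $Q$ be the union of the supports of the bundles, so that $|Q|\le t(m)$. Reordering the $Y_i$ by $\pi$ replaces $L(\sigma)$ by $L(\pi\sigma)$.

(1) Let $\kappa$ be the identity. Suppose first that $A$ is totally ordered. For each $q\in Q$, at most one $\pi$ makes $L(\pi)(q)$ strictly larger than all other bundles do. Since $|Q|<m!$, some $\pi$ does so for no $q$, and we reorder by it.

In the symmetric case, the orbit of any $q\in Q$ lies in $Q$ and so has fewer than $m!$ elements. Hence some $\sigma\ne\mathrm{id}$ fixes $q$, and then $L(\sigma)(q)=L(\mathrm{id})(q)$.

(2) Call $\kappa$ balanced if it takes each value $b$ times. There are $(m!)^2/(b!)^r$ pairs $(\pi,\kappa)$ with $\kappa$ balanced. Fix $q\in Q$. We bound the number of pairs for which (4.1) fails at $q$.

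List the permutations as $\pi_1,\pi_2,\dots$ in non-increasing order of $L(\pi)(q)$. Let $H_i$ be the group generated by the elements $\pi_1^{-1}\pi_j$ with $j\le i$, so that $|H_i|\ge i$. If $(\pi_i,\kappa)$ fails at $q$, then $\kappa\pi_i^{-1}\pi_j=\kappa$ for all $j\le i$. Thus $\kappa$ is constant on the orbits of $H_i$.

The orbit partitions of the groups $H_i$ form a chain with at most $m$ members. A partition $P$ occurs for at most $\prod_{O\in P}|O|!$ values of $i$, because this product bounds $|H_i|$. At most $r^{|P|}$ maps $\kappa$ are constant on its parts.

Suppose that one of these maps is balanced, and that $j_a$ parts receive the value $a$. Using $x!\,y!\le(x+y-1)!$ for $x,y\geq1$, we get
$$r^{|P|}\prod_{O\in P}|O|!\ \le\ \prod_{a=1}^r r^{j_a}(b-j_a+1)!\ \le\ \prod_{a=1}^r\frac{r^{j_a}\,b!}{(j_a-1)!}\ \le\ (re^r)^r(b!)^r.$$
So at most $m(re^r)^r(b!)^r$ pairs fail at $q$. As $|Q|<\theta_r(m)$, some pair fails nowhere. □

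### 4.2 A Lemma on Permutation Groups

For an injection $x:[m]\to E$ and $\sigma\in S_m$, let $\sigma^x$ be the permutation $x\sigma x^{-1}$, extended to $E$ by the identity. We call a block of a partition *large* if it has more than $m$ elements. The commutator argument in the next proof is due to Bochert (1889).

**Lemma 3** *Let $\Gamma$ be a permutation group on a finite set $E$, and let $\kappa:[m]\to[r]$. Suppose that for every injection $x:[m]\to E$ there is a $\sigma$ with $\kappa\sigma\ne\kappa$ and $\sigma^x\in\Gamma$. Then $E$ has a partition such that*

1. *$\Gamma$ contains the alternating group of each block;*
2. *at most $r-1$ blocks are large;*
3. *the other blocks together contain fewer than $2m^2$ points.*

*Proof.* Join two points if a 3-cycle in $\Gamma$ moves both, and take the connected components as blocks. A connected family of 3-cycles generates the alternating group on its support. This gives (1).

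For (3) it suffices to show that there are fewer than $2m$ blocks. Otherwise, choose a set $U$ of $2m$ points from distinct blocks. Let $\Delta\subseteq U$ be maximal among the subsets that contain the support of no non-identity element of $\Gamma$. By hypothesis $|\Delta|<m$. So $U\setminus\Delta$ contains the support of some $g\in\Gamma$ with $g\ne\mathrm{id}$.

Let $e$ be a point moved by $g$. By maximality, $\Delta\cup\{e\}$ contains the support of some $h\in\Gamma$ with $h\ne\mathrm{id}$, and $h$ must move $e$. The supports of $g$ and $h$ meet in exactly one point. Their commutator is therefore a 3-cycle within $U$, a contradiction.

For (2), suppose that $B_1,\dots,B_r$ are distinct large blocks. Choose $x$ with $x(i)\in B_{\kappa(i)}$, and let $\sigma$ be given by the hypothesis. The group $\Gamma$ permutes the blocks, since its set of 3-cycles is closed under conjugation. The element $\sigma^x$ fixes a point of each $B_a$, so it preserves each $B_a$. Hence $\kappa\sigma=\kappa$, a contradiction. □

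### 4.3 Bundles in Series

Mark a finite set $E$ of *cut points* on the wires of $G$, possibly several on one wire. They divide the wires into directed pieces. For a permutation $\gamma$ of $E$, let $G[\gamma]$ be obtained by continuing the piece that arrives at each $e$ with the piece that leaves $\gamma(e)$. This is a network on the same nodes, possibly accompanied by circles.

**Proposition 1** *Let an $(m,r)$-mixing algebra compute $f$, and let $|E|\ge m$. Then $f(G)$ is a finite sum of elements $T\in A$, each having a partition of $E$ with properties (2) and (3) of Lemma 3 and with the following further property. If $\gamma$ restricts to an even permutation of each block, then $T$ is at most the value of some presentation of $G[\gamma]$.*

*Proof.* There are infinitely many variables and finitely many maps $\kappa$. So we can find arbitrarily many disjoint $2m$-tuples of variables that satisfy (4.1) with the same $\kappa$.

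A *round* is a list of all $\ell$ injections $[m]\to E$. Concatenate $|E|!\,(m!)^{\ell}$ rounds to obtain a sequence $x_1,\dots,x_M$. Give position $j$ its own tuple of variables $X_{j,i},Y_{j,i}$, with bundles $L_j$.

Replace each cut point $e$ by a *track*. In increasing order of $j$, the track visits the positions for which $e=x_j(i)$ for some $i$, entering at $X_{j,i}$ and leaving at $Y_{j,i}$. Use single links for all connections outside the bundles, along both the tracks and the pieces of wire.

If position $j$ is filled with $L_j(\sigma_j)$ for every $j$, we obtain a presentation of $G[\gamma]$, where
$$\gamma=\sigma_M^{x_M}\cdots\sigma_1^{x_1}.$$
The other factors do not depend on the $\sigma_j$. By multilinearity, the value of this presentation is
$$\sum_{q_1,\dots,q_M}R(q_1,\dots,q_M)\prod_{j=1}^M L_j(\sigma_j)(q_j),\tag{4.2}$$
with coefficients $R$ that do not depend on the $\sigma_j$. When every $\sigma_j$ is the identity, this sum is $f(G)$. Its non-zero terms are the elements $T$.

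Fix such a term, with indices $q_1,\dots,q_M$. For each $j$, let $\rho_j$ be a permutation given by (4.1) for $q_j$. Put $\sigma_j=\rho_j$ on any set of positions, and $\sigma_j=\mathrm{id}$ elsewhere. The chosen term of (4.2) is still at least $T$, and hence so is the sum. Thus $G[\gamma]$ has a presentation of value at least $T$ whenever $\gamma$ is the product of a subsequence of $\rho_M^{x_M},\dots,\rho_1^{x_1}$.

Each round assigns a permutation $\rho$ to each injection. Some such assignment occurs in at least $|E|!$ rounds. Let $\Gamma$ be the group generated by its elements $\rho^x$. Every element of $\Gamma$ is a product of at most $|E|!$ of these generators, and we can take one factor from each of those rounds. So every element of $\Gamma$ is the product of a subsequence. Now apply Lemma 3 to $\Gamma$. □

## 5 From Small Tables to Finite Frames

### 5.1 Counting Models

The large blocks will become the elements of the frame. It remains to remove the small blocks and the restriction to even permutations.

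**Proposition 2** *Let an $(m,r)$-mixing algebra compute $f$. Suppose that either*

1. *the algebra is circle-safe, or*
2. *$A$ is an ordered semifield and $f$ is multiplicative.*

*Then $f$ has a counting model of size $r-1$.*

*Proof.* We show that each $f(G)$ is a finite sum of elements $T$, each having a configuration $\chi$ with values in $[r-1]$ such that
$$T\le f(G^\beta)\qquad\text{whenever }\chi\beta=\chi.\tag{5.1}$$
This is trivial if $G$ has no wires or $f(G)=0$.

In case (1), put $2m^2+r$ cut points on each wire, and take a term $T$ from Proposition 1. Each wire $\omega$ has at least $r$ points in large blocks. So it has two points in the same large block, say $e_\omega$ before $e'_\omega$. Let $\chi(\omega)$ be the number of this block.

Given $\beta$ with $\chi\beta=\chi$, let $\gamma$ send $e_\omega$ to $e_{\beta(\omega)}$ and fix all other points. Then $G[\gamma]=G^\beta$. For each block on which $\gamma$ is odd, choose a wire $\omega$ assigned to that block and follow $\gamma$ by the transposition of $e_\omega$ and $e'_\omega$. This only detaches the stretch between these two points as a circle. The new permutation is even on every block, so circle-safety gives (5.1).

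In case (2), let $G$ have $l$ wires. Apply Proposition 1 to $N=2m^2+(r-1)^l+1$ disjoint copies of $G$, with one cut point on each wire. No circles can arise. Since $A$ is totally ordered, one of the terms equals $f(G)^N$. Consider its partition.

Fewer than $2m^2$ copies meet a small block. Hence the large blocks induce the same configuration $\chi$ on two of the remaining copies. Applying $\beta$ to both copies is even on every block, so
$$f(G^\beta)^2f(G)^{N-2}\ge f(G)^N.$$
This gives (5.1) with the single term $T=f(G)$.

Now fix such a sum for each isomorphism class of networks. Let $c(u)$ be the sum of all terms whose configuration has census $u$. This sum is finite, as only finitely many networks admit a given census. By (3.1) and (5.1), $c(u)\le f(H)$ for every network $H$ admitting $u$. Conversely, each term of $f(H)$ occurs in some $c(u(H,\chi))$. Therefore $f(H)=\sum_\chi c(u(H,\chi))$. □

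**Theorem 1** *Let a circle-safe tabular algebra over an idempotent semiring $A$ compute a problem $f$.*

1. *Suppose that $A$ is totally ordered or the algebra is symmetric. If $t(m)<m!$ for some $m\ge2$, then $f$ has a counting model of size $m-1$.*
2. *Suppose that $A$ is totally ordered and that the smallest counting model of $f$ has size $n\ge2$. Then $t(m)\ge\varepsilon_n n^{2m}/m^n$ for every multiple $m$ of $n$.*

*Conversely, a problem with a counting model of size $n$ is computed by a symmetric, circle-safe algebra with $t(m)\le n^{2m}$ for all $m$.*

*Proof.* Part (1) follows from Lemma 2(1) and Proposition 2. If the bound in (2) failed, Lemma 2(2) and Proposition 2 would give a counting model of size $n-1$. The converse is Example 4. □

**Example 6** *Cycles.* Take one type with one input and one output, so that networks are unions of cycles. Let $A$ be totally ordered. In a counting model of size $n$, an optimal configuration of a cycle with more than $n$ wires repeats a value. Exchanging two such wires splits the cycle without decreasing $f$. So connectivity and minimum feedback vertex set have no counting model, and neither does any problem that contains one of them as a special case. Every circle-safe algebra for these problems has $t(m)\ge m!$ for all $m\ge2$.

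### 5.2 Semiring Models

We next replace the counting objective by a product of weights. The argument will be used again in Section 6, so we isolate what it needs.

Let $U(G)$ be the finite non-empty set of censuses of $G$, and let $\mathcal U$ be the set of all censuses. A non-negative integer vector of finite support lies in $\mathcal U$ exactly when each value occurs equally often at input and at output ports. Therefore:

(5.2) *$U(G\sqcup H)=U(G)+U(H)$. If $u,v\in\mathcal U$ and $v\le u$ componentwise, then $u-v\in\mathcal U$.*

**Proposition 3** *Let $K$ be a divisible ordered semifield. A multiplicative $K$-valued problem with a counting model of size $n$ has a semiring model of size $n$ over an ordered semifield containing $K$. If $K$ is $\mathbb B$ or $\mathbb M$, it has one over $K$ itself.*

*Proof.* The proof uses only (5.2) and the formula $f(G)=\max_{u\in U(G)}c(u)$.

*Step 1.* Let $f(G)\ne0$. We claim that some $u_0\in U(G)$ satisfies, for all $j\geq0$,
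$$f(H)\ge f(G)^j\qquad\text{whenever }ju_0\in U(H).\tag{5.3}$$
An optimal census for $N$ copies of $G$ is a sum of $N$ elements of $U(G)$. As $N$ grows, some fixed $u_0$ occurs arbitrarily often in these sums. Given $j$ and $H$, choose $N$ so that it occurs at least $j$ times, and replace $j$ of the corresponding copies by $H$. The new network admits the same census. Hence $f(H)f(G)^{N-j}\ge f(G)^N$, which proves the claim.

*Step 2.* We construct weights that are correct on a given finite set $\mathcal F$ of networks. Let $G$ be the disjoint union of the members of $\mathcal F$ with non-zero value. Take $u_0$ as in Step 1, and let $S$ be its support.

If some $v\in U(H)$ is supported in $S$, then $f(H)\ne0$. Indeed, for large $j$ we have $ju_0-v\in U(H')$ for some $H'$, and (5.3) gives $f(H)f(H')\ge f(G)^j$.

Consider the following finite system, in non-zero unknowns $w(a)$ for $a\in S$:
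$$w^{u_0}\ge f(G),\qquad w^v\le f(H)\quad\text{for }H\in\mathcal F\text{ and }v\in U(H)\text{ supported in }S.$$
Fourier–Motzkin elimination is valid in any divisible totally ordered abelian group. It shows that the system is solvable provided that, for all non-negative integers $j,k_i$ and all pairs $(H_i,v_i)$ occurring in it,
$$\sum_i k_iv_i=ju_0\quad\text{implies}\quad\prod_i f(H_i)^{k_i}\ge f(G)^j.$$
This is (5.3) for the disjoint union of $k_i$ copies of each $H_i$.

Take a solution $w_{\mathcal F}$ and extend it by zero outside $S$. Write $Z(H)=\max_{v\in U(H)}w_{\mathcal F}^v$. Then $Z(H)\le f(H)$ on $\mathcal F$. Also $Z$ is multiplicative and $Z(G)\ge f(G)$. A strict inequality for any member of $\mathcal F$ would contradict this, so $Z=f$ on $\mathcal F$.

*Step 3.* Choose an ultrafilter on the collection of finite sets $\mathcal F$ that contains $\{\mathcal F:H\in\mathcal F\}$ for every $H$. The weights $w_{\mathcal F}$ define weights in the ultrapower of $K$. These give the correct value for every network, because each such requirement is a finite identity. The ultrapower is an ordered semifield containing $K$, and for $K=\mathbb B$ it is $\mathbb B$.

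For $K=\mathbb M$ and $u\in\mathcal U$, let $h(u)$ be the limit of $w_{\mathcal F}^u$ along the ultrafilter. It is finite, being at most $f(H)$ whenever $u\in U(H)$. We have
$$h(0)=1,\qquad h(u+v)=h(u)h(v),\qquad f(H)=\max_{u\in U(H)}h(u).$$
Let $S'$ be the union of the supports of the vectors $u$ with $h(u)>0$. Any $v\in\mathcal U$ supported in $S'$ lies below a sum of such vectors, so $h(v)>0$ by (5.2).

Thus $\log h$ is additive on the censuses supported in $S'$. It extends to the group they generate, and then to the free abelian group on $S'$, since $\mathbb R$ is divisible. Exponentiating gives weights $w$ on $S'$, which we extend by zero. Then $h(u)=w^u$ for all $u\in\mathcal U$. □

We can now prove the main result. It needs neither symmetry nor circle-safety.

**Theorem 2** *Let a tabular algebra over a separative idempotent semiring $A$ compute a multiplicative problem $f$.*

1. *If $t(m)<m!$ for some $m\ge2$, then $f$ has a semiring model of size $m-1$ over an idempotent semiring containing $A$. If $A$ is $\mathbb B$ or $\mathbb M$, it has such a model over $A$.*
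2. *Let $A$ be $\mathbb B$ or $\mathbb M$, and let the smallest semiring model of $f$ have size $n\ge2$. Then $t(m)\ge\varepsilon_n n^{2m}/m^n$ for every multiple $m$ of $n$, whereas the semiring-induced algebra of that model has $t(m)\le n^{2m}$.*

*Proof.* If $A$ is a divisible ordered semifield, (1) follows from Lemma 2(1), Proposition 2(2) and Proposition 3. Using Lemma 2(2) instead gives (2), as in Theorem 1.

In general, embed $A$ in a product $\prod_iK_i$ by Lemma 1. Apply the homomorphism $A\to K_i$ to all table entries, and to the coefficients of combination, projection and $\lambda$. By multilinearity, the axioms are identities among these coefficients, so they are preserved. We obtain a tabular algebra over $K_i$ that computes the $i$-th component of $f$, and $t(m)$ has not increased. Each component therefore has a semiring model of size $m-1$ over an extension of $K_i$. Together, these form a model over the product of the extensions. □

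In the setting of part (2), the least possible value of $\limsup_m t(m)^{1/2m}$ is exactly the integer $n$. If a multiplicative Boolean or max-plus problem has no semiring model, then $t(m)\ge m!$ for all $m\ge2$. There is no intermediate optimal rate of growth.

## 6 Variables Shared by Many Factors

In this section $A$ is $\mathbb B$ or $\mathbb M$.

### 6.1 Crisp and Weighted Constraints

A *constraint instance* $P$ is a finite multiset of symbols $\tau(X_1,\dots,X_k)$, in which variables may repeat. Let $g$ be an $A$-valued function on instances that is invariant under renaming. We ask when there are a frame $[n]$ and tables $w_\tau$ such that
$$g(P)=\sum_{\mathbf x}\ \prod_{\tau(X_1,\dots,X_k)\in P}w_\tau\big(\mathbf x(X_1),\dots,\mathbf x(X_k)\big),\tag{6.1}$$
where $\mathbf x$ ranges over the assignments of values to the variables occurring in $P$.

To pass to networks, regard each $\tau$ as a type with output ports only. Add three *connector* types: a merge with two inputs and one output, a split with one input and two outputs, and an end with one input. A network determines an instance, whose variables are the classes of wires joined through connectors. Classes that meet no constraint are discarded. Let $\hat g$ be the resulting problem on networks.

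**Theorem 3** *The function $g$ has the form (6.1) for some finite $n$ if, and only if,*

1. *$g$ is multiplicative over unions of instances with disjoint variables, and $g(\emptyset)=1$;*
2. *identifying two variables never increases $g$;*
3. *some tabular algebra computes $\hat g$ with $t(m)<m!$ for some $m\ge2$.*

*One can then take $n=m-1$. The least possible $n$ is the least size of a semiring model of $\hat g$, so Theorem 2(2) applies to it.*

*Proof.* Suppose that (6.1) holds. Then (1) and (2) are immediate. Giving the connectors equality tables yields a semiring model of $\hat g$ of size $n$. Since $n^{2m}<m!$ for large $m$, (3) follows.

Conversely, (1) and (3) give $\hat g$ a semiring model of size $m-1$, by Theorem 2. We show that any semiring model of $\hat g$, of size $n$, leads to (6.1) with the same $n$.

Represent $P$ by a network as follows. For each variable, merge its occurrences into one wire, split this wire into two parallel wires, merge these again, and finish with an end node. Call one of the two parallel wires *spare*. Take an optimal configuration, and let $\mathbf x(X)$ be the value on the spare wire of $X$.

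Permute cyclically the spare wires of each value. This preserves the census, so it does not decrease $\hat g$. The new network represents the instance $P/\mathbf x$, in which variables with the same value are identified. Together with (2), this gives
$$g(P)=\max_{\mathbf x}g(P/\mathbf x).$$

Now $P/\mathbf x$ is determined by the census of the labelled constraints of $P$ under $\mathbf x$. These censuses satisfy (5.2), because every non-negative integer vector of finite support occurs. The proof of Proposition 3 therefore applies and yields (6.1). □

Conditions (1) and (2) hold for every crisp or weighted constraint problem with bounded weights over an infinite frame. Such a problem needs factorial tables, unless some finite frame gives the same optimal value on every instance.

### 6.2 Algebras with Renaming

We can also start from an algebra rather than a problem. Consider a tabular algebra with $\Phi_\emptyset=A$, where combination on $\Phi_\emptyset$ is multiplication. We say that it has *renaming and links* if:

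- the permutations of the variables act by automorphisms, and their effect on $\phi$ depends only on their restriction to $d(\phi)$;
- there are valuations $\delta(X,Y)$, permuted accordingly, such that $(\phi\otimes\delta(X,Y))^{-X}$ is $\phi$ with $X$ renamed to $Y$, whenever $X\in d(\phi)$ and $Y\notin d(\phi)$.

A ternary table $\mu$ and a unary table $\eta$ on $[n]$ define operations on ordinary tables. For tables $\alpha,\alpha'$ with domains $s,s'$, put
$$(\alpha*\alpha')(\mathbf z)=\sum_{\mathbf x,\mathbf y}\alpha(\mathbf x)\,\alpha'(\mathbf y)\prod_{X\in s\cap s'}\mu(\mathbf x_X,\mathbf y_X,\mathbf z_X),$$
where $\mathbf x$ and $\mathbf y$ agree with $\mathbf z$ outside $s\cap s'$. A variable is eliminated by summing over its values with weights $\eta$. The usual operations are the case where $\mu$ is equality and $\eta=1$.

**Theorem 4** *Let a tabular algebra as above have renaming and links, and let $t(m)<m!$ for some $m\ge2$. Then there are tables $\mu,\eta$ on $[m-1]$, and for each valuation $\phi$ a table on $[m-1]^{d(\phi)}$, with the following property. Every expression built by combination and variable elimination, whose result has empty domain, keeps its value when evaluated on these tables.*

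*Proof.* Take each valuation as a type, with its variables as output ports. Add a merge type, interpreted by $\delta(X,Z)\otimes\delta(Y,Z)$ with inputs $X,Y$ and output $Z$. Add an end type, interpreted by $\delta(X,Z)^{-Z}$ with input $X$.

Let $f(G)\in\Phi_\emptyset$ be the value of a presentation of $G$, and put $f(\emptyset)=1$. The link law contracts every chain to one link, and the choice of variables is irrelevant by renaming. So $f$ is well defined, and the algebra computes it. The combination axiom makes it multiplicative. Theorem 2 supplies tables for all types. Let $\mu$ and $\eta$ be those of the merge and end types.

Given an expression, build a network with a node for each input valuation, a merge for each variable shared in a combination, and an end for each elimination. By induction and the link law, the part built for a subexpression evaluates to a renamed copy of the result of that subexpression. So the value of the network is that of the expression. Evaluating the semiring model in the same order performs exactly the operations defined above. □

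Thus a saving of one entry at one separator size already yields messages with $(m-1)^k$ entries for separators of every size $k$, in every join tree. The theorem preserves the final answers. We do not claim that the assignment of tables is a homomorphism.

## 7 Connection Rank

The proof of Proposition 1 uses many messages at once. We now show that it is not enough to bound the information crossing a single separator.

A *fragment* is a network with $k$ numbered open wire ends of prescribed directions. A wire may have both ends open. A *connection matrix* has the entries $f(F\cdot F')$, where $F$ and $F'$ range over fragments with complementary directions, and $F\cdot F'$ is obtained by joining equally numbered ends and discarding circles. Its *rank* is the least number of matrices of the form $\alpha(F)\alpha'(F')$ that sum to it. A semiring model of size $n$ gives rank at most $n^k$.

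**Theorem 5** *Let $A$ be $\mathbb B$ or $\mathbb M$. There is a multiplicative $\{0,1\}$-valued problem, with a single node type, whose connection matrices have rank at most $768^k$ but which has no semiring model. Every tabular algebra that computes it has $t(m)\ge m!$ for all $m\ge2$.*

*Proof.* The type has inputs $a,b$ and outputs $a,b$. Call a connected network a *torus* if each wire joins ports with the same letter, and the resulting permutations $a,b$ of the nodes commute. Its lattice $\Lambda=\{(i,j)\in\mathbb Z^2:a^ib^jv=v\}$ does not depend on the node $v$.

Let $J$ be a set of odd primes. Put $f_J(G)=0$ if some component of $G$ is a torus with an odd number of nodes such that $\Lambda\not\subseteq p\mathbb Z^2$ for every $p\in J$. Otherwise put $f_J(G)=1$.

These problems are multiplicative. They are distinct, since for an odd prime $p$ the $p\times p$ torus has value 1 exactly when $p\in J$. There are only countably many Boolean semiring models, and a model of $f_J$ over $\mathbb M$ gives a Boolean one by replacing non-zero weights by 1. So some $f_J$ has no semiring model, and Theorem 2 gives the last assertion. It remains to bound the rank.

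*A local certificate.* Label each wire with a letter, a parity bit, a subset of four marks $\alpha_1,\alpha_2,\beta_1,\beta_2$, and a counter. The counter is blank or a pair $(p,i)$ with $p\in J$ and $i\in\mathbb Z_p$. Each node checks the following rules.

1. Each output carries the letter of its port.
2. The node may *launch*, by putting $\alpha_1$ on output $a$ and $\beta_1$ on output $b$. On receiving $\alpha_1$ it puts $\alpha_2$ on output $b$, and on receiving $\beta_1$ it puts $\beta_2$ on output $a$. It sends no other marks, and must not receive both $\alpha_2$ and $\beta_2$.
3. For each letter, a blank input counter gives a blank output counter, and $(p,i)$ gives $(p,i+1)$. If neither input counter is blank, both equal $(p,0)$ for the same $p$.
4. The node is *special* if it receives a wrong letter at some input, launches, or receives two non-blank counters. If it is not special, the bits at its four ports have odd sum.

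Suppose that a torus with an odd number of nodes has a valid labelling. Every bit is counted at two ports, so some node $v$ is special. All letters are correct, and a launch would send $\alpha_2$ and $\beta_2$ to the same node. So $v$ receives $(p,0)$ at both inputs. Then $a^iv$ receives $(p,i)$ at input $a$, and $b^jv$ receives $(p,j)$ at input $b$. If $(i,j)\in\Lambda$, the node $a^iv=b^{-j}v$ receives two counters, so $p$ divides $i$ and $j$. Hence $\Lambda\subseteq p\mathbb Z^2$. Thus a valid labelling of $G$ implies $f_J(G)=1$.

*A cheap certificate for each separator.* Let $f_J(F\cdot F')=1$. We label each component, leaving counters blank and omitting marks unless stated otherwise. In a connected graph, any set of nodes of even size is the set of odd-degree nodes of some subgraph. This settles rule 4 for components of even size. For a component of odd size it suffices to provide one special node.

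If the component is not a torus, then either some node receives a wrong letter, or we can launch from a node $v$ with $abv\ne bav$.

If it is a torus, then $\Lambda\subseteq p\mathbb Z^2$ for some $p\in J$. It therefore has at least $p$ disjoint $a$-cycles and at least $p$ disjoint $b$-cycles. Suppose that it contains $k'$ of the $k$ points where the fragments are joined. Choose an $a$-cycle and a $b$-cycle, each containing at most $k'/p$ of these points. They meet in a node, since $a$ and $b$ generate a transitive abelian group. Put counters on these two cycles, starting with $(p,0)$ at the inputs of that node. Rule 3 holds because $\Lambda\subseteq p\mathbb Z^2$.

Give a label the cost $p$ if its counter is $(p,i)$, and the cost 0 if it is blank. Give circles labels of cost 0. The labels at the $k$ joining points then have total cost at most $2k$. The number of label sequences with this property is at most
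$$2^{2k}\Big(\sum_{\text{labels}}2^{-\text{cost}}\Big)^k\le 4^k\Big(64\Big(1+\sum_{p\ge1}p\,2^{-p}\Big)\Big)^k=768^k.$$
For each such sequence, take the product of the indicators that $F$ and $F'$ have valid labellings with these end labels. The connection matrix is the sum of these products. □

## 8 Conclusion

Finite frames are usually an assumption made before local computation begins. We have shown that, for linear tables with links over the Boolean and max-plus semirings, they follow from efficiency. A multiplicative problem either needs factorial tables at every even separator size of at least four, or it has a semiring model. In the second case, the smallest frame determines the best exponential rate of growth. The existence of the model extends to separative idempotent semirings, with weights in an extension. For circle-safe algebras over totally ordered semirings, giving up multiplicativity adds only the ability to count local configurations.

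Two questions remain open here. The first is whether Theorem 2(1) holds for non-separative semirings, such as that of the Łukasiewicz t-norm, where Theorem 1 gives only a counting model. The second is whether a similar converse holds for valuation algebras that have no links.
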